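\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\allowdisplaybreaks

\title{\bf Characterizing Maximum Nash Welfare\\ Without a Welfare Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

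\begin{abstract}
For indivisible goods and additive utilities, maximum Nash welfare (MNW) is known to be the only rule that maximizes a continuous, strictly increasing welfare function and guarantees proportionality up to a fixed number of goods.
We remove the assumption that the rule maximizes a function.
On profiles where all agents can obtain positive utility, a rule always returns an MNW allocation if and only if it has no Scitovsky reversal, a condition on pairs of profiles, and is proportional up to $k(m)$ goods whenever it divides $m$ identical goods.
Here $k$ is any positive integer-valued function with $\liminf_{m\to\infty} k(m)/m = 0$, and this condition on $k$ is necessary.
We also extend the characterization to unequal entitlements.
\end{abstract}

\section{Introduction} \label{sec:intro}

A basic problem in fair division is to choose a rule for sharing \emph{indivisible goods} among agents who value them differently.
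No rule can always prevent envy or give each of $n$ agents a $1/n$ fraction of her total value.
Rules are therefore judged by relaxed criteria, such as \emph{envy-freeness up to $k$ goods (EF$k$)} and the weaker \emph{proportionality up to $k$ goods (PROP$k$)}.
Many rules meet these criteria, so one would like to know which further principles select a single rule.

The leading candidate is the \emph{maximum Nash welfare (MNW)} rule, which maximizes the product of the utilities and is EF1 when utilities are additive \citep{CaragiannisKuMo19}.
It has been characterized several times within the class of \emph{welfarist rules}, those that maximize a fixed function of the utilities.
\citet{Suksompong23} showed that EF1 singles out MNW when the function is a sum of identical differentiable terms, and \citet{YuenSu23} treated all continuous, strictly increasing functions.\footnote{\citet{CelineSuYu26} studied additive welfarist rules on restricted classes of profiles. In cake cutting, \citet{SegalHaleviSz19} showed that proportionality singles out the Nash rule among additive welfarist rules.}
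The strongest result in this line is due to \citet{CelineSuTe26}: for continuous, strictly increasing functions, it is enough to require PROP$k$ for some constant~$k$, and only when the goods are identical.

All of these results presuppose that the rule follows one transitive ranking of all utility vectors.
\citet{BrandlSuTe26} remarked that finding axioms which separate MNW from \emph{all} other rules appears challenging for additive utilities, and they gave such axioms for binary utilities.\footnote{For divisible goods, \citet{FreemanShVa20} showed that group fairness and replication invariance force a rule to return fractional MNW allocations.}
This raises the question of whether the theorem of \citet{CelineSuTe26} needs a welfare function in the first place.

In this note, we show that it does not.
We replace the welfare function by a consistency condition that goes back to \citet{Scitovsky41}.
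A rule has a \emph{reversal} if there are two profiles such that the goods of each could be divided so that every agent is strictly better off than the rule makes her in the other.
Every rule in the earlier welfarist characterizations is reversal-free, and so are some rules whose choices are cyclic (Proposition~\ref{prop:cyclic}).
Like those characterizations, ours concerns additive utilities and profiles in which all agents can obtain positive utility at once.
For every fixed $n\ge 2$, we prove the following.
\begin{itemize}
\item A rule always returns an MNW allocation if and only if it is reversal-free and satisfies PROP$k(m)$ whenever there are $m$ identical goods, provided that $\liminf_{m\to\infty}k(m)/m=0$ (Theorem~\ref{thm:main}).
In particular, up to tie-breaking, MNW is the only reversal-free EF1 rule.
An analogous result holds for unequal entitlements (Theorem~\ref{thm:weighted}).
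\item The theorem of \citet{CelineSuTe26} follows, and its conclusion that only MNW allocations are chosen remains true without continuity (Corollary~\ref{cor:welfarist}).
For rules that give everyone positive utility, a form of Nash's independence of irrelevant alternatives can take the place of reversal-freeness (Corollary~\ref{cor:iia}).
\item The condition on $k$ is tight.
Whenever it fails, some other welfarist rule is PROP$k(m)$ on all profiles (Theorem~\ref{thm:tight}).
\end{itemize}
To our knowledge, this is the first characterization of MNW among all rules for indivisible goods with general additive utilities.

Our result has a counterpart in convex bargaining, where \citet{Moulin83} characterized the solution of \citet{Nash50} by midpoint domination and independence of irrelevant alternatives; \citet{PetersWa91} studied when a bargaining solution maximizes a function.
A convex feasible set lies below the hyperplane that is tangent to the Nash product at its optimum, so a comparison with one simplex settles the matter.
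This fails for indivisible goods.
\citet{CelineSuTe26} chain together many such comparisons, which requires transitivity.
Our main step is to do without transitivity, by building profiles in which the comparisons already established exclude every allocation but one.

\section{Preliminaries} \label{sec:prelim}

Throughout, the set of agents $N=\{1,\dots,n\}$ is fixed, with $n\ge2$.
A \emph{profile} specifies a set of goods $G=\{g_1,\dots,g_m\}$, of any finite size, and an additive utility function $u_i:2^G\to\mathbb{R}_{\ge0}$ for each agent~$i$.
It is \emph{identical-good} if each agent has the same value for all goods; this value may depend on the agent.
An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions $G$ among the agents, and its \emph{utility vector} is $(u_1(A_1),\dots,u_n(A_n))$.
The set of all utility vectors of a profile $P$ is denoted by $U(P)$.

We write $\bx\ge\by$ if $x_i\ge y_i$ for all $i$, and $\bx\gg\by$ if $x_i>y_i$ for all $i$.
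The $i$th unit vector is $\be_i$, and $\one=(1,\dots,1)$.
A profile $P$ is \emph{positive-admitting} if $U(P)$ contains some $\bx\gg\zero$.
\emph{All profiles in this note are assumed to be positive-admitting.}
An allocation $A$ is
\begin{itemize}
\item \emph{EF$k$} if for all $i,j\in N$, some $B\subseteq A_j$ of size at most $k$ satisfies $u_i(A_i)\ge u_i(A_j\setminus B)$;
\item \emph{PROP$k$} if for all $i\in N$, some $B\subseteq G\setminus A_i$ of size at most $k$ satisfies $u_i(A_i\cup B)\ge u_i(G)/n$;
\item an \emph{MNW allocation} if it maximizes $\prod_{i\in N}u_i(A_i)$.
\end{itemize}
Averaging the EF$k$ inequalities over $j$ shows that EF$k$ implies PROP$k$.
Every MNW allocation is EF1 \citep{CaragiannisKuMo19}.
In expressions such as PROP$k(m)$, the letter $m$ denotes the number of goods in the profile at hand.

A \emph{rule} assigns an allocation to each profile~$P$, and we write $\varphi(P)$ for the utility vector of that allocation.
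A \emph{reversal} of the rule is a pair of profiles $P,Q$, possibly equal, such that
\begin{equation}\label{eq:reversal}
\ba\gg\varphi(Q)\ \text{ for some }\ba\in U(P)
\qquad\text{and}\qquad
\bb\gg\varphi(P)\ \text{ for some }\bb\in U(Q).
\end{equation}
The rule is \emph{reversal-free} if it has no reversal.\footnote{Like a welfare function, this condition compares an agent's utilities across profiles. It never compares the utilities of different agents.}

We call a function $f:[0,\infty)^n\to[-\infty,\infty)$ \emph{Paretian} if $f(\bx)>f(\by)$ whenever $\bx\gg\by$.
The functions of \citet{YuenSu23} and \citet{CelineSuTe26} are non-decreasing on $[0,\infty)^n$ and strictly increasing on $(0,\infty)^n$.
They are Paretian, since $\bx\gg\by$ gives $f(\bx)>f((\bx+\by)/2)\ge f(\by)$.
A rule \emph{maximizes} $f$ if $\varphi(P)$ maximizes $f$ over $U(P)$ for every $P$.
However it breaks ties, a rule that maximizes a Paretian function is reversal-free, because \eqref{eq:reversal} would give
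\begin{equation}\label{eq:paretian}
f(\varphi(P))\ge f(\ba)>f(\varphi(Q))\ge f(\bb)>f(\varphi(P)).
\end{equation}

Our proofs allow the agents to have \emph{weights} $\bw\gg\zero$ with $\sum_{i\in N}w_i=1$.
We put $\omega=\min_{i}w_i$ and $W(\bx)=\prod_{i\in N}x_i^{w_i}$.
A rule is \emph{asymptotically $\bw$-proportional} if for every $\varepsilon>0$ there are infinitely many $m$ such that, in every identical-good profile with $m$ goods, each agent $i$ receives at least $(w_i-\varepsilon)m$ goods.

\section{The Results} \label{sec:results}

We prepare for the characterization with five lemmas.
In all of them, we fix weights $\bw$ and a rule that is reversal-free and asymptotically $\bw$-proportional.

For $\bx,\by\in[0,\infty)^n$, write $\bx\rhd\by$ if there are a profile $P$ and a vector $\ba\in U(P)$ such that
\[
\bx\gg\varphi(P)\qquad\text{and}\qquad \ba\gg\by.
\]
In words, the rule settles for less than $\bx$ in some profile where more than $\by$ is available.
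We do not know at this stage that $\rhd$ is transitive.
It does have the following properties, the first two by definition and the third by reversal-freeness.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item If $\bx\rhd\by$ and $\by\ge\by'\ge\zero$, then $\bx\rhd\by'$.
\item If $\bx\rhd\by$, then $\bx'\rhd\by'$ for all nonnegative $\bx',\by'$ sufficiently close to $\bx,\by$, respectively.
\item If $\bx\in U(Q)$ and $\bx\rhd\by$, then $\varphi(Q)\ne\by$.
\end{enumerate}
Our goal is to show that $W(\bx)>W(\by)$ implies $\bx\rhd\by$.
The first lemma adapts the identical-good argument of \citet{CelineSuTe26}, and it is the only one that appeals to fairness directly.

\begin{lemma}\label{lem:simplex}
If $\bx\gg\zero$, $\by\ge\zero$, and $\sum_{i\in N}w_iy_i/x_i<1$, then $\bx\rhd\by$.
\end{lemma}

\begin{proof}
Choose $\lambda$ with $\sum_{i}w_iy_i/x_i<\lambda<1$.
For $m\ge n$, let $P_m$ be the profile with $m$ goods, each worth $\lambda x_i/(w_im)$ to agent~$i$.
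Along a suitable sequence $m\to\infty$, the rule gives each agent $i$ at least a $w_i-o(1)$ fraction of the goods in $P_m$.
These fractions sum to~$1$, so they converge to $\bw$, and hence $\varphi(P_m)\to\lambda\bx$.
Thus $\bx\gg\varphi(P_m)$ for all large $m$ in the sequence.

Agent $i$ obtains more than $y_i$ from $\lfloor mw_iy_i/(\lambda x_i)\rfloor+1$ goods.
These numbers sum to at most $(m/\lambda)\sum_i w_iy_i/x_i+n$, which is at most $m$ for large $m$.
For such $m$, the set $U(P_m)$ contains some $\ba\gg\by$.
\end{proof}

The next lemma is our substitute for transitivity.
A \emph{transfer} from agent $i$ to agent $j\ne i$ is a vector $-\alpha\be_i+\beta\be_j$ with $\alpha,\beta>0$.
It records the effect of moving one good from $i$ to~$j$.

\begin{lemma}\label{lem:transfer}
Let $\bx\gg\zero$, let $F$ be a finite family of transfers, and put $\bx^S=\bx+\sum_{\bd\in S}\bd$ for $S\subseteq F$.
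Suppose that $\bx^S\ge\zero$ for all $S\subseteq F$, and that for every nonempty $S\subseteq F$ there is $S'\subseteq F$ with $\bx^{S'}\rhd\bx^S$.
Then $\bx\rhd\lambda\bx^S$ for all $S\subseteq F$ and $\lambda\in(0,1)$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$.
For $0<\eta\le(1-\lambda)/2$, let
\[
\widetilde{\bx}^S=(1-2\eta)\bx^S+\eta\bx\gg\zero.
\]
By (P2), we can take $\eta$ so small that $\widetilde{\bx}^{S'}\rhd\widetilde{\bx}^S$ whenever $\bx^{S'}\rhd\bx^S$.
Let $L_i$ be the total amount that agent $i$ loses in the transfers from her.
Taking $S$ to consist of these transfers shows that $L_i\le x_i$.

We build a profile $P$ as follows.
For each transfer $-\alpha\be_i+\beta\be_j$ in $F$, there is a good worth $(1-2\eta)\alpha$ to agent~$i$ and $(1-2\eta)\beta$ to agent~$j$.
For each agent $i$, there is a further good worth $(1-2\eta)(x_i-L_i)+\eta x_i>0$ to her.
All other values are zero.
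The allocations that give every good to an agent who values it positively have exactly the utility vectors $\widetilde{\bx}^S$.
In particular, $P$ is positive-admitting.

The utility vector $\bv$ of any other allocation satisfies $\bv\le\widetilde{\bx}^S$ and $\bv\ne\widetilde{\bx}^S$ for some $S$, so $\widetilde{\bx}^S\rhd\bv$ by Lemma~\ref{lem:simplex}.
By (P3), $\varphi(P)$ is neither such a vector $\bv$ nor $\widetilde{\bx}^S$ with $S\neq\emptyset$.
Hence $\varphi(P)=\widetilde{\bx}^{\emptyset}=(1-\eta)\bx\ll\bx$.
Since $\widetilde{\bx}^S\gg\lambda\bx^S$ for every $S$, the profile $P$ shows that $\bx\rhd\lambda\bx^S$.
\end{proof}

The next three proofs use nothing about $\rhd$ except (P1), (P2), and Lemmas~\ref{lem:simplex} and~\ref{lem:transfer}.
These four facts are preserved when each coordinate is rescaled by a positive constant.
We may therefore concentrate on $\bx=\one$, that is, on the set
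\[
D=\{\by\ge\zero:\one\rhd\by\}.
\]
This set is downward closed and open in $[0,\infty)^n$, and it contains every $\by\ge\zero$ with $\bw\cdot\by<1$.

\begin{lemma}\label{lem:zero}
The set $D$ contains every $\by\ge\zero$ that has a zero entry.
\end{lemma}

\begin{proof}
We use induction on the number $s$ of entries of $\by$ that exceed~$1$.
If $s=0$, then $\bw\cdot\by<1$.
Let $s\ge1$, and assume the claim for all smaller numbers.
Put $\ell=s+1$, and relabel the agents (with their weights) so that $y_1=0$ and the entries exceeding $1$ are $y_2,\dots,y_\ell$.
For $M,t\ge1$, define
\[
\br(M,t)=(0,\underbrace{M,\dots,M}_{\ell-2},t,\underbrace{1,\dots,1}_{n-\ell}).
\]
The induction hypothesis gives $\br(M,1)\in D$ for all $M\ge1$.
With $\beta=\omega/n$, we will show that
\begin{equation}\label{eq:step}
\br(M+1,t)\in D\quad\Longrightarrow\quad\br(M,t+\beta)\in D\qquad\text{for all }M,t\ge1.
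\end{equation}
It then follows that $\br(M,1+q\beta)\in D$ for all $M\ge 1$ and all integers $q\ge0$.
One of these vectors is at least~$\by$, so $\by\in D$.

To prove \eqref{eq:step}, suppose that $\br(M+1,t)\in D$.
For a small $\delta\in(0,\omega\beta)$, we apply Lemma~\ref{lem:transfer} to $\bx=\one$ and the transfers
\begin{align*}
\bc^i&=-\be_i+(M+1)\be_{i+1}\quad(1\le i\le\ell-2), & \bb^1&=-\omega\be_\ell+\delta\be_1,\\
\bc^{\ell-1}&=-\be_{\ell-1}+(t-1+\omega)\be_\ell, & \bb^j&=-\beta\be_\ell+\delta\be_j\quad(\ell<j\le n).
\end{align*}
Agent $\ell$ loses at most $\omega+(n-\ell)\beta<2\omega\le1$, and every other agent loses at most~$1$.
Thus $\bx^S\ge\zero$ for all $S$.
A nonempty $S$ falls into one of four cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{$S$ contains no $\bc^i$.}
Each transfer $\bb^j$, including $\bb^1$, satisfies $\bw\cdot\bb^j\le-\omega\beta+\delta<0$.
Hence $\bw\cdot\bx^S<1$ and $\bx^S\in D$.
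\item \emph{$S$ contains some but not all of the $\bc^i$.}
Let $\bv=\one+\sum_{\bc^i\in S}\bc^i$.
Then $v_i=0$ for the smallest $i$ with $\bc^i\in S$, and at most $\ell-2=s-1$ entries of $\bv$ exceed~$1$.
So $\bv\in D$ by the induction hypothesis.
As $\bv$ does not depend on $\delta$ and $\bx^S\le\bv+\delta\one$, we have $\bx^S\in D$ for all small $\delta$.
\item \emph{$S$ contains all of the $\bc^i$ and also $\bb^1$.}
Then $\bx^S\le\br(M+1,t)+\delta\one$, so $\bx^S\in D$ for all small $\delta$.
\item \emph{$S$ contains all of the $\bc^i$ but not $\bb^1$.}
Let $S'=\{\bc^1,\dots,\bc^{\ell-1},\bb^1\}$, so that $\bx^{S'}=\br(M+1,t)+\delta\be_1\gg\zero$.
We have $x^S_1=0$, and $x^S_i\le(1+\omega)x^{S'}_i$ for $i\ge2$.
Therefore
\[
\sum_{i\in N}w_i\,\frac{x^S_i}{x^{S'}_i}\le(1-w_1)(1+\omega)\le1-\omega^2<1,
\]
and $\bx^{S'}\rhd\bx^S$ by Lemma~\ref{lem:simplex}.
\end{enumerate}
There are finitely many $S$, so the hypothesis of Lemma~\ref{lem:transfer} holds for small $\delta$, with $S'=\emptyset$ in cases (i)--(iii).
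Applying its conclusion to the family of all transfers except $\bb^1$, we get
\[
\lambda\cdot(0,M+1,\dots,M+1,\,t+\ell\beta,\,1+\delta,\dots,1+\delta)\in D\qquad\text{for all }\lambda\in(0,1).
\]
Since $\ell\ge2$, this vector is at least $\br(M,t+\beta)$ when $\lambda$ is close to~$1$.
This proves \eqref{eq:step}.
\end{proof}

Next, we show that we stay in $D$ if we move two entries apart while keeping $W$ fixed.
As in Lemma~1 of \citet{CelineSuTe26}, we follow a level curve in many short steps.
Here, each step needs its own application of Lemma~\ref{lem:transfer}.

\begin{lemma}\label{lem:spread}
Let $\bz\in D$ with $\bz\gg\zero$, and let $i\ne j$ satisfy $z_i\ge z_j$.
For $\tau\ge0$, obtain $\bz(\tau)$ from $\bz$ by multiplying $z_i$ by $\exp(\tau/w_i)$ and $z_j$ by $\exp(-\tau/w_j)$.
Then $\bz(T)\in D$ for every $T>0$.
\end{lemma}

\begin{proof}
Since $D$ is open and downward closed, we may raise $z_i$ slightly and assume that $z_i>z_j$.
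Fix $T>0$, and choose $\mu>1$ with $\mu\bz\in D$.
For a positive integer $p$, let $\eta=T/p$ and
\[
\bz^t=\mu^{1-t/p}\,\bz(t\eta)\qquad(t=0,1,\dots,p).
\]
There is $K>1$, independent of $p$, such that all of these vectors lie in $[1/K,K]^n$.
By Lemma~\ref{lem:zero}, $D$ contains the $n$ vectors $(K+1)(\one-\be_h)$ with $h\in N$.
Hence there is $\delta\in(0,1/K)$, also independent of $p$, such that
\begin{equation}\label{eq:boundary}
D\text{ contains every vector in }[0,K+1]^n\text{ with an entry that is at most }\delta.
\end{equation}
Take $p$ so large that $\eta(1+\eta)K/\omega\le\delta$ and $1+\eta<z_i/z_j$, and that
\begin{equation}\label{eq:taylor}
\mu^{-1/p}\exp\Big(\frac{\eta}{w_i}\Big)<1+\frac{\eta}{w_i}
\qquad\text{and}\qquad
\mu^{-1/p}\exp\Big(-\frac{\eta}{w_j}\Big)<1-\frac{\eta(1+\eta)}{w_j}.
\end{equation}
This is possible because in each inequality of \eqref{eq:taylor}, the logarithm of the right side minus that of the left side is $(\ln\mu)/p+O(1/p^2)$.

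We have $\bz^0\in D$ and $\bz^p=\bz(T)$.
So let $t<p$, suppose that $\bv=\bz^t$ lies in $D$, and let us show that $\bz^{t+1}\in D$.
Put
\[
\alpha=\frac{\eta v_i}{w_i},\qquad \beta=\frac{\eta(1+\eta)v_j}{w_j},\qquad \ba=\one-\alpha\be_i,\qquad \ba'=\bv-\beta\be_j.
\]
Then $\alpha,\beta\le\delta<1/K$, so $\ba,\ba'\gg\zero$.
We apply Lemma~\ref{lem:transfer} to $\bx=\one$ and the transfers
\[
\bb=-\alpha\be_i+\beta\be_j,\qquad \bc^h=-a_h\be_h+a'_{h+1}\be_{h+1}\quad(h\in N),
\]
where indices are taken modulo~$n$.
The entry $x^S_h$ is the sum of the following terms: $a_h$ if $\bc^h\notin S$; $a'_h$ if $\bc^{h-1}\in S$; $\alpha$ if $h=i$ and $\bb\notin S$; and $\beta$ if $h=j$ and $\bb\in S$.
In particular, $0\le x^S_h\le1+v_h\le K+1$.
Again, a nonempty $S$ falls into one of four cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{$S=\{\bb\}$.}
Since $v_i/v_j\ge z_i/z_j>1+\eta$, we have $\bw\cdot\bb=\eta((1+\eta)v_j-v_i)<0$.
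Hence $\bx^S\in D$.
\item \emph{$S$ contains some but not all of the $\bc^h$.}
There is $h$ with $\bc^h\in S$ and $\bc^{h-1}\notin S$.
Then $x^S_h\le\delta$, so $\bx^S\in D$ by \eqref{eq:boundary}.
\item \emph{$S$ contains all transfers.}
Then $\bx^S=\bv\in D$.
\item \emph{$S$ contains all transfers except $\bb$.}
Then $\bx^S=\bv-\bb$ and
\[
\sum_{h\in N}w_h\,\frac{x^S_h}{v_h}=1+\eta-\eta(1+\eta)<1.
\]
By Lemma~\ref{lem:simplex}, the vector $\bv$ from case (iii) satisfies $\bv\rhd\bx^S$.
\end{enumerate}
Lemma~\ref{lem:transfer} now gives $\lambda(\bv-\bb)\in D$ for all $\lambda\in(0,1)$.
Moreover, $\bz^{t+1}\ll\bv-\bb$: in coordinates $i$ and $j$ this is \eqref{eq:taylor}, and in the others it holds because $\mu^{-1/p}<1$.
Thus $\bz^{t+1}\in D$.
\end{proof}

\begin{lemma}\label{lem:order}
If $\bx,\by\ge\zero$ and $W(\bx)>W(\by)$, then $\bx\rhd\by$.
Consequently, the rule maximizes $W$.
\end{lemma}

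\begin{proof}
We have $\bx\gg\zero$, so after rescaling we may assume that $\bx=\one$.
By Lemma~\ref{lem:zero}, we may also assume that $\by\gg\zero$.
Let $\rho=W(\by)<1$.
We maintain a vector $\bz\in D$ such that $W(\bz)=\rho$ and each $z_h$ lies weakly between $\rho$ and $y_h$.
Initially $\bz=\rho\one$, which is in $D$ by Lemma~\ref{lem:simplex}.

If $\bz\ne\by$, then since $W(\bz)=W(\by)$, there are $i$ and $j$ with $z_i<y_i$ and $z_j>y_j$.
These satisfy $z_i\ge\rho\ge z_j$.
By Lemma~\ref{lem:spread}, we can raise $z_i$ and lower $z_j$, staying in $D$ and preserving $W$, until one of them reaches the corresponding entry of~$\by$.
Each such step increases the number of entries in which $\bz$ and $\by$ agree.
Hence $\by\in D$.

Finally, if some $\bx\in U(P)$ had $W(\bx)>W(\varphi(P))$, then $\bx\rhd\varphi(P)$, contradicting (P3).
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
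Let $n\ge2$, and let $k:\mathbb{Z}_{\ge1}\to\mathbb{Z}_{\ge1}$ satisfy $\liminf_{m\to\infty}k(m)/m=0$.
For any rule on positive-admitting profiles with $n$ agents, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item The rule is reversal-free and returns an EF1 allocation in every profile.
\item The rule is reversal-free and returns a PROP$k(m)$ allocation in every identical-good profile.
\item The rule returns an MNW allocation in every profile.
\end{enumerate}
\end{theorem}

\begin{proof}
The product of the utilities is Paretian and MNW allocations are EF1, so (c) implies (a).
Since EF1 implies PROP$k(m)$, (a) implies (b).
Assume (b), and let $w_i=1/n$ for all $i$.
In an identical-good profile all values are positive, so each agent receives at least $m/n-k(m)$ goods.
By the assumption on $k$, the rule is asymptotically $\bw$-proportional.
Lemma~\ref{lem:order} then gives (c).
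\end{proof}

The same lemmas handle unequal entitlements.
Following \citet{ChakrabortyIgSu21}, call an allocation $A$ \emph{weakly weighted envy-free up to one good (WWEF1)} if for all $i,j\in N$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies
\[
\frac{u_i(A_i)}{w_i}\ge\frac{u_i(A_j)}{w_j}-\frac{u_i(g)}{\min\{w_i,w_j\}}.
\]

\begin{theorem}\label{thm:weighted}
Let $n\ge2$, and fix weights $\bw$.
For any rule on positive-admitting profiles with $n$ agents, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item The rule is reversal-free and returns a WWEF1 allocation in every profile.
\item The rule is reversal-free and asymptotically $\bw$-proportional.
\item The rule maximizes the weighted Nash welfare $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $W$ is Paretian, and in a positive-admitting profile every allocation maximizing it is WWEF1 \citep[Theorem~5.1]{ChakrabortyIgSu21}.
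So (c) implies (a).
In an identical-good profile, WWEF1 gives $|A_j|/w_j\le|A_i|/w_i+1/\omega$ for all $i,j$.
Multiplying by $w_j$ and summing over $j$ yields $|A_i|\ge w_i(m-1/\omega)$, so (a) implies (b).
By Lemma~\ref{lem:order}, (b) implies (c).
\end{proof}

For welfarist rules, Lemma~\ref{lem:order} determines exactly which Paretian functions are fair, whether or not they are continuous.

\begin{corollary}\label{cor:welfarist}
Let $n$ and $k$ be as in Theorem~\ref{thm:main}, and let $f$ be Paretian.
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item In every positive-admitting profile, every allocation maximizing $f$ is EF1.
\item In every positive-admitting identical-good profile, some allocation maximizing $f$ is PROP$k(m)$.
\item For all $\bx,\by\ge\zero$ with $\prod_{i}x_i>\prod_{i}y_i$, we have $f(\bx)>f(\by)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (c), every maximizer of $f$ is an MNW allocation, which gives (a), and (a) clearly gives (b).
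Under (b), some rule maximizes $f$ and is PROP$k(m)$ in all identical-good profiles.
This rule is reversal-free by \eqref{eq:paretian}, so Lemma~\ref{lem:order} applies to it with equal weights.
If $\prod_i x_i>\prod_i y_i$, we obtain a profile $P$ and $\ba\in U(P)$ with $\bx\gg\varphi(P)$ and $\ba\gg\by$.
Then $f(\bx)>f(\varphi(P))\ge f(\ba)>f(\by)$.
\end{proof}

Suppose that $f$ satisfies (c) and is continuous on $(0,\infty)^n$.
If $\bx,\by\gg\zero$ have equal products, then $f(\lambda\bx)>f(\by)$ for all $\lambda>1$.
Hence $f(\bx)\ge f(\by)$, and equality holds by symmetry.
So on $(0,\infty)^n$, $f$ is a continuous, strictly increasing function of the product, and for constant $k$ we recover the theorem of \citet{CelineSuTe26}.\footnote{Without continuity, $f$ need not be a function of the product $\pi=\prod_i x_i$. The function that equals $\pi$ if $\pi<1$, equals $1+x_1/(1+x_1)$ if $\pi=1$, and equals $\pi+1$ if $\pi>1$ satisfies (c).}

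We next restate the result in the language of bargaining.
Let
\[
B(P)=\{\bz\gg\zero:\bz\le\bx\text{ for some }\bx\in U(P)\}.
\]
Call a rule \emph{positive} if $\varphi(P)\gg\zero$ for all $P$.
Say that it satisfies \emph{independence of irrelevant alternatives (IIA)} if $\varphi(P)\in B(Q)\subseteq B(P)$ implies $\varphi(Q)=\varphi(P)$.
This is the axiom of \citet{Nash50}, applied to the sets $B(P)$.
MNW has both properties if ties between utility vectors are broken lexicographically.

For $\bx,\by\gg\zero$, let $C(\bx,\by)$ be the profile with $n$ goods in which agent $i$ values $g_i$ at $x_i$, values $g_{i+1}$ at $y_i$ (indices modulo $n$), and values all other goods at zero.
The positive values form a cycle of length $2n$ on the agents and goods.
This cycle has exactly two perfect matchings, so $\bx$ and $\by$ are the only utility vectors of $C(\bx,\by)$ without a zero entry.

\begin{corollary}\label{cor:iia}
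Let $n$ and $k$ be as in Theorem~\ref{thm:main}.
A positive rule that satisfies IIA and is PROP$k(m)$ in all identical-good profiles returns an MNW allocation in every positive-admitting profile.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it is enough to show that the rule is reversal-free.
Suppose that \eqref{eq:reversal} holds, and let $C=C(\varphi(P),\varphi(Q))$.
Then $B(C)$ contains $\varphi(P)$ and $\varphi(Q)$ and is a subset of both $B(P)$ and $B(Q)$.
By IIA, $\varphi(P)=\varphi(C)=\varphi(Q)$, so $\ba\gg\varphi(P)$.
Now let $C'=C(\ba,\ba)$.
We have $\varphi(P)\in B(C')\subseteq B(P)$, so $\varphi(C')=\varphi(P)\neq\ba$.
But positivity requires $\varphi(C')=\ba$, a contradiction.
\end{proof}

The condition on $k$ in these results cannot be relaxed, even within the class of rules considered by \citet{CelineSuTe26} and even if fairness is required in all profiles.
The proof is a quantitative version of the single-good exchange argument of \citet{CaragiannisKuMo19}.

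\begin{theorem}\label{thm:tight}
Let $n\ge2$, and let $k:\mathbb{Z}_{\ge1}\to\mathbb{Z}_{\ge1}$ satisfy $\liminf_{m\to\infty}k(m)/m>0$.
There is $\gamma>0$ for which the function $f(\bx)=\sum_{i\in N}(\ln x_i+\gamma\ln(1+x_i))$ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item In every positive-admitting profile, every allocation maximizing $f$ is PROP$k(m)$, and it is also EF$k(m)$ if $k(m)\ge2$.
\item In some positive-admitting profile, no allocation maximizing $f$ is an MNW allocation.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $k(m)\ge1$ for all $m$, we can choose $\gamma>0$ with $k(m)\ge4\gamma m$ for all $m$.
The function $\psi(t)=\ln t+\gamma\ln(1+t)$ satisfies
\[
\ln(t/s)\le\psi(t)-\psi(s)\le(1+\gamma)\ln(t/s)\qquad\text{for }0<s\le t.
\]
Let $A$ maximize $f$, so that all agents have positive utility.
Fix an agent $i$, and put $a_g=u_i(g)/u_i(A_i)$ for $g\in G$.
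For $j\ne i$ and $g\in A_j$, put $p_g=u_j(g)/u_j(A_j)$.
If $p_g<1$, then since moving $g$ to agent $i$ does not increase $f$, we have $\ln(1+a_g)\le-(1+\gamma)\ln(1-p_g)$.
By Bernoulli's inequality,
\[
\frac1{1+a_g}\ge(1-p_g)^{1+\gamma}\ge1-(1+\gamma)p_g.
\]
Thus $a_g/(1+a_g)\le(1+\gamma)p_g$, which is also true if $p_g=1$.
Summing over $A_j$ gives
\begin{equation}\label{eq:local}
\sum_{g\in A_j}\frac{a_g}{1+a_g}\le1+\gamma\qquad\text{for all }j\ne i.
\end{equation}

First, let $\kappa=k(m)\ge2$.
Suppose that $i$ still envies $j$ after the $\kappa$ goods of $A_j$ with the largest $a_g$ are removed.
The remaining $a_g$ then sum to more than~$1$, so the largest of them, say $a$, exceeds $1/m$.
The left side of \eqref{eq:local} is therefore greater than
\[
\frac{\kappa a+1}{1+a}=1+\frac{(\kappa-1)a}{1+a}>1+\frac{\kappa-1}{m+1}\ge1+\frac{\kappa}{4m}\ge1+\gamma,
\]
a contradiction.
Hence $A$ is EF$k(m)$ and PROP$k(m)$.

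Second, let $k(m)=1$, so that $\gamma\le1/(4m)$.
With $a=\max_{g\notin A_i}a_g$, we need to show that $u_i(G)/u_i(A_i)\le n(1+a)$.
If $a\le(n-1)/m$, then $u_i(G)/u_i(A_i)\le1+ma\le n$.
Otherwise, since $m\ge n$, we have $a/(1+a)>(n-1)/(m+n-1)\ge(n-1)\gamma$.
Now \eqref{eq:local} gives
\[
\frac{u_i(G)}{u_i(A_i)}\le1+(n-1)(1+\gamma)(1+a)\le1+(n-1)(1+a)+a=n(1+a).
\]
This proves (i).

For (ii), take $C(\one,\by)$ with $\by=(T,1/(2T),1,\dots,1)$.
The product of $\by$ is $1/2$, while $f(\by)\ge\gamma\ln(1+T)-\ln2>f(\one)$ for large $T$.
\end{proof}

Finally, we verify that reversal-freeness on its own is strictly weaker than maximizing a Paretian function.
Thus Theorem~\ref{thm:main} applies to a strictly larger class of rules than Corollary~\ref{cor:welfarist}.

\begin{proposition}\label{prop:cyclic}
For every $n\ge2$, some reversal-free rule maximizes no Paretian function.
\end{proposition}

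\begin{proof}
Let $\bv^0,\bv^1,\bv^2$ be the vectors whose first two entries are $(4,1/4)$, $(1,1)$, and $(1/4,4)$, respectively, and whose other entries are zero.
With indices modulo~$3$, let $X_t=\{\bx:\bx\ge\bv^t\}$ and $I(P)=\{t:U(P)\cap X_t\ne\emptyset\}$.
Call $P$ \emph{rich} if $x_1x_2>2$ for some $\bx\in U(P)$.

If $P$ is not rich, then $|I(P)|\le2$.
Indeed, otherwise $u_1(G),u_2(G)\ge4$, and $G$ can be split between agents $1$ and $2$ so that both have utility at least~$1$.
Both utilities are then at most~$2$, so exchanging the two bundles gives $x_1x_2\ge4$, a contradiction.

If $P$ is rich or $I(P)=\emptyset$, let $X(P)=[0,\infty)^n$.
Otherwise, let $X(P)=X_t$ for the unique $t\in I(P)$ with $t-1\notin I(P)$.
Our rule maximizes $x_1x_2$ over $U(P)\cap X(P)$, choosing a maximizer that gives all goods to agents $1$ and~$2$.

Suppose that \eqref{eq:reversal} holds; we claim that $X(P)=X(Q)$.
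If one of $P,Q$ is rich, then \eqref{eq:reversal} shows that the other is too, and the claim holds.
It also holds if $I(P)=I(Q)=\emptyset$.
In the remaining case, neither profile is rich and, say, $X(P)=X_t$.
Then $\bb\in X_t$, so $t\in I(Q)$ and $X(Q)=X_{t'}$ for some $t'$.
Likewise $t'\in I(P)$.
If $t\ne t'$, then $I(P)=I(Q)=\{t,t'\}$, which forces $X(P)=X(Q)$, a contradiction.
This proves the claim.
As $X(P)$ is upward closed, it contains $\ba$ and $\bb$.
The impossible chain \eqref{eq:paretian} then holds for $f(\bx)=x_1x_2$, so the rule is reversal-free.

Now define a profile $P_t$ with $n$ goods.
Agent~$1$ values $g_1,g_2$ at $v^t_1$ and $1.1\,v^{t+1}_1$, and agent~$2$ values them at $1.1\,v^{t+1}_2$ and $v^t_2$, respectively.
Each agent $j\ge3$ values $g_j$ at~$1$, and all other values are zero.
Then $P_t$ is not rich, $I(P_t)=\{t,t+1\}$, and $\varphi(P_t)=\bv^t$, while $U(P_t)$ contains a vector $\ba\gg\bv^{t+1}$.
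If the rule maximized a Paretian function $f$, we would have $f(\bv^0)>f(\bv^1)>f(\bv^2)>f(\bv^0)$, which is impossible.
\end{proof}

\end{document}
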